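# LADS: Layouts for All Deep Subnetworks with Optimal Cache Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that adapt to changing resources run on leading slices of their weight tensors. We ask how to store a tensor, with one copy of each weight, so that *every* slice can be read from few cache lines. We give a layout without padding in which a slice of a $d$-dimensional tensor with $mB$ weights touches at most $m+(d+1)\log^*B+O(1+m^{1-1/d})$ lines of size $B$. This holds simultaneously for all powers of two $B$ up to the square root of the tensor size. If $B$ is known in advance, the coefficient $d+1$ drops to $d$. We prove that both coefficients and the exponent $1-1/d$ are optimal. For a matrix, the optimal worst-case cost of a slice that would fit into one line is therefore $2\log^*B\pm O(1)$ for a known line size, and $3\log^*B\pm O(1)$ if one layout must serve all line sizes up to $B$.

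## 1 Introduction

A network on an embedded device may face a different budget at each inference. Weight-sharing methods meet this need by running a narrower part of one stored model (Yu et al., 2019; Cai et al., 2020). In REDS, Corti et al. (2023) sort the units of each layer by importance and choose the widths by solving knapsack problems. A subnetwork is then described by offsets and lengths. They also show that the storage order matters: transposing a weight matrix keeps the active weights contiguous and speeds up multiplication from cached flash memory.

**Slicing along both axes.** Transposition suffices when one axis is sliced. A matrix between two sliced layers, however, is reduced to a leading $a\times b$ block, which is in general contiguous in neither row-major nor column-major order. A nested chain of blocks fixed in advance can be stored one shell after another. This fails when the widths are chosen after deployment, for example by solving the knapsack again under a new memory limit, because two blocks need not be nested. We therefore ask how close one layout can come to keeping all subnetworks contiguous.

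**Layouts for arrays and range queries.** The closest earlier result is due to Rosenberg (1975). Ordering positions by the product of their coordinates puts every slice with $p$ cells into the first $O(p\log^{d-1}p)$ addresses, and he shows that this spread is optimal. A slice with at most $B$ cells then touches $O(\log^{d-1}B)$ lines. We know of no better earlier bound without replication. His lower bound concerns spread and does not bound the number of lines touched.

In the indexability model of Hellerstein et al. (2002), our problem is that of dominance queries on a grid with redundancy one. With replication, planar dominance queries have constant overhead (Arge et al., 1999), even in the cache-oblivious model of Frigo et al. (1999), as shown by Arge and Zeh (2006). Not knowing the line size is known to be costly for searching (Bender et al., 2003) and for three-sided queries (Afshani et al., 2009). Asano et al. (1997) and Haverkort (2010) cover squares and balls by a constant number of pieces of comparable volume. Haverkort shows that $d+1$ pieces is optimal for recursive tilings. Slices differ from these ranges in having unbounded aspect ratio.

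**Contributions.** We introduce Layouts for All Deep Subnetworks (LADS) and prove matching lower bounds.

- We construct layouts without replication or padding that replace $O(\log^{d-1}B)$ by $O(\log^*B)$. On large slices they waste a vanishing fraction of the traffic, whatever the aspect ratio (Sec. 3).
- We show that the iterated logarithm is unavoidable. Its optimal coefficient is exactly $d$ for a known line size and exactly $d+1$ for an unknown one (Theorems 1 and 2). The remaining error term has the optimal order (Theorem 3).
- For a tensor with all sides $n$, we show that $\Theta(\log^*n)$ offset–length pairs are necessary and sufficient to cover every slice with constant-factor overhead (Corollary 4).

We first explain the idea on a matrix. The theorems and their proofs are in the Appendix.

## 2 LADS Applied to a Single Matrix

This section is informal. Cut both axes at the powers of two. The box with index $(i,j)$ has $2^{i+j}$ cells, and we call $i+j$ its level. The boxes met by a slice form a cone in the plane of indices. If the slice has about $B$ cells, the apex of the cone is near level $\log B$.

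At depth $s$ below this level, the cone has width about $s$ and each box has $B/2^s$ cells. One line can therefore hold all boxes of depth greater than $s$ along a stretch of $2^s$ indices. A constant number of such lines covers the cone from depth $s$ to depth $2^s$. After about $\log^*B$ such steps the whole cone is covered.

If $B$ is known, the stretches partition a one-dimensional range, and a cone may straddle two of them in each step. If $B$ is unknown, the apex may lie on any level. The groups of boxes must then tile the plane, where three tiles meet at a point. The lower bounds show that no layout avoids these meetings.

## 3 Layouts for All Deep Subnetworks

### 3.1 Cost measure

Fix $d\ge2$ and put $\gamma=1-1/d$. Implicit constants depend only on $d$. Logarithms are binary, and $\log^*z$ is the number of logarithms needed to bring $z$ down to at most $1$.

A tensor has $N=n_1\cdots n_d$ *cells*, the integer points of $\prod_i[1,n_i]$. A *slice* consists of the cells in $\prod_i[1,a_i]$, where $1\le a_i\le n_i$. A *layout* maps the cells injectively to the addresses $0,1,2,\dots$ It is *compact* if it uses exactly the first $N$ addresses.

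For a power of two $b$, a *line of size $b$* is an address range $[jb,(j+1)b)$ with $j$ an integer. We write $\operatorname{cost}_B(S)$ for the number of lines of size $B=2^T$ that contain a cell of $S$. This is the number of lines loaded when $S$ is read in address order from an empty cache. It is at least $|S|/B$.

In the constructions we assume $B\le\sqrt N$. We also assume that $N$ exceeds a constant depending on $d$, since otherwise every layout has cost $O(1)$.

### 3.2 Boxes and the core

For an *index* $v\in\mathbb Z_{\ge0}^d$, the *box* $Q_v$ consists of the integer points of $\prod_i[2^{v_i},2^{v_i+1})$. Its *level* is $|v|=\sum_i v_i$. It has $2^{|v|}$ points, some of which may lie outside the tensor. Indices are compared coordinatewise. We also use the *level coordinates*
$$(x,\ell)=\big((v_1,\dots,v_{d-1}),\,|v|\big).$$

Halve a box repeatedly, cycling through the axes and skipping those whose side has reached $1$. This gives a binary tree of *nodes*. The left-to-right order of its leaves is the *Z-order* of the box.

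Let $\Lambda=\lfloor\frac12\log N\rfloor$, so that $T\le\Lambda$. The *core* consists of the boxes of level at most $\Lambda$ that meet the tensor. A core box is *small* if its level is less than $T$. We will assign distinct addresses to all points of the core boxes so that:

- **(P1)** Each small box lies in one line of size $B$. Every other core box fills a line of its own size, in Z-order.
- **(P2)** All addresses are less than $(\Lambda+1)^{7d}2^\Lambda$.

Such a placement is *completed* as follows. Discard the points outside the tensor. List the non-core cells box by box, by decreasing level and in Z-order within each box. Write this list to the unused addresses in increasing order. For large $N$ the bound in (P2) is at most $N/2^d$, so the resulting layout is compact.

### 3.3 Bricks and scales

We use the standard device of diagonally shifted grids (see, e.g., Chan, 1998). In $\mathbb Z^k$, give each axis a positive integer *unit* $\rho$. For a *type* $j\in\{0,\dots,k\}$, delete from that axis the integers $z$ with $\lfloor z/\rho\rfloor\equiv j\pmod{k+1}$. The remaining integers form *runs* of length $k\rho$. A *brick* of type $j$ is a product of such runs, one per axis.

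Every point lies in a brick, because its $k$ coordinates exclude at most $k$ types. An interval of diameter at most $\rho$ meets at most one run of each type. Hence:

- **(B)** A product of intervals, each of diameter at most the unit of its axis, meets at most $k+1$ bricks.

Let $r_0$ be a sufficiently large integer depending on $d$, and put $r_t=2^{\lfloor r_{t-1}/(6d)\rfloor}$. Then
$$r_t\ge r_{t-1}^3,\qquad r_t^{6d}\le2^{r_{t-1}},\qquad t^*:=\min\{t:r_t>T\}\le\log^*B+O(1).\tag{1}$$
The last bound holds because $y_t=r_t/(12d)$ satisfies $y_t\ge2^{y_{t-1}}$.

### 3.4 Placement for a known line size

A small box $Q_u$ has *depth* $T-|u|$. Each small box of depth at most $r_0$ forms a group by itself. For $t\ge1$, take the bricks of $\mathbb Z^{d-1}$ with all units $2r_t$. Each small box with depth in $(r_{t-1},r_t]$ chooses a brick containing its $x$-coordinate. Boxes that choose the same brick for the same $t$ form a group. By (1), such a group has at most
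$$(2dr_t)^{d-1}2^{T-r_{t-1}}\le B$$
points.

Store each group, and each remaining core box in Z-order, at the start of its own line of size $2^\Lambda$. The first $(\Lambda+1)^d$ such lines suffice, so (P1) and (P2) hold.

### 3.5 Placement for an unknown line size

We partition the core indices into *tiles* at increasing scales. As in Haverkort (2010), we make the partitions nested by assigning whole small tiles to large ones. Distances in this subsection are maximum-norm distances in level coordinates.

Let $h=\min\{t:r_t>\Lambda\}\ge1$. The tiles of scale $0$ are single indices. For $1\le t<h$, take the bricks of $\mathbb Z^d$ with unit $r_t^2$ on the $x$-axes and unit $3r_t$ on the $\ell$-axis. Every tile of scale $t-1$ chooses a brick that it meets. Those choosing the same brick are the *children* of one tile of scale $t$, their union. At scale $h$ there is one tile, whose children are all tiles of scale $h-1$.

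By induction, a tile of scale $t<h$ has diameter less than $r_t^3$. Indeed, its children have diameter less than $r_{t-1}^3\le r_t$, so
$$\text{every index of the tile is at distance less than } r_t \text{ from its brick},\tag{2}$$
and the diameter is less than $dr_t^2+2r_t\le r_t^3$. Thus a tile of scale $t$ has at most $r_t^{3d}$ indices. This also holds for $t=h$, since $\Lambda<r_h$.

Let $\operatorname{top}(P)$ be the largest level in a tile $P$. Put $F_0=1$ and $F_t=r_t^{3d}F_{t-1}$, so that $F_t\le r_t^{6d}$ by (1). A tile $P$ of scale $t$ receives a line of size
$$b(P)=F_t\,2^{\operatorname{top}(P)}.$$
The line of the tile of scale $h$ starts at address $0$. Given the line of $P$, sort its children $P_1,P_2,\dots$ by nondecreasing top, and give $P_i$ the offsets
$$\big[(i-1)\,b(P_i),\ i\,b(P_i)\big).$$
These ranges are disjoint lines. Since $i\le r_t^{3d}$,
$$P_i\text{ lies in the first }F_t\,2^{\operatorname{top}(P_i)}\text{ addresses of the line of }P.\tag{3}$$

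At scale $0$, each box fills a line of its own size, and we store it there in Z-order. So (P1) holds for every $B$. All addresses are less than $(\Lambda+1)^dF_{h-1}2^\Lambda$, and $r_{h-1}\le\Lambda$ gives (P2). The construction does not depend on $B$.

## 4 LADS Performance

The table gives worst-case costs for slices with at most $B$ cells, in a matrix with both sides at least $B$. In the last row, the worst case is also taken over the smaller line sizes, each with the slices that would fit into one line.

| Layout | Lines touched |
|---|---|
| Row-major or column-major | $B$ |
| Square tiles of $B$ cells | $\Theta(\sqrt B)$ |
| Product order (Rosenberg, 1975) | $O(\log B)$ |
| LADS, known line size (optimal) | $2\log^*B\pm O(1)$ |
| LADS, unknown line size (optimal) | $3\log^*B\pm O(1)$ |

For a slice with $mB$ cells, both versions load $m+O(1+m^\gamma+\log^*B)$ lines. The term $m^\gamma$ is the surface term that cubical tiles pay on cubical slices. LADS attains it for every aspect ratio. The lower bounds allow arbitrary padding, so extra memory does not help unless it holds copies of weights.

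## 5 Conclusion

No layout keeps all subnetworks in a bounded number of memory ranges with bounded overhead. The obstruction grows only as an iterated logarithm, and not knowing the line size multiplies it by $(d+1)/d$.

These results are asymptotic. At practical line sizes the additive constants dominate $\log^*B$, and we claim no measured speed-up. We count weight traffic only, leaving aside activations and address computation. The best constant in Corollary 4 remains open.

## Appendix A: Layout Theory

We first reduce the upper bounds to the small boxes and collect tools for the lower bounds. We then treat known and unknown line sizes in turn.

**Reduction to small boxes.** Let $S=\prod_i[1,a_i]$ and $m=|S|/B$. Let $v$ be the index with $a\in Q_v$, and put $g=\max(0,|v|-T)$. The boxes meeting $S$ are the $Q_u$ with $u\le v$, and $2^{|v|}\le|S|$. In particular $(g+1)^d=O(1+m^\gamma)$. We will also use that
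$$u\le v\ \text{ and }\ |u|\ge T-s\quad\Longrightarrow\quad 0\le v_i-u_i\le g+s\ \text{ for all }i.\tag{4}$$
Let $\sigma(S)$ count the lines of size $B$ that contain a cell of $S$ from a small box.

**Lemma 1.** *The completion of a placement with (P1) and (P2) satisfies $\operatorname{cost}_B(S)\le m+\sigma(S)+O(1+m^\gamma)$.*

*Proof.* A node is *cut* if it has points both inside and outside $S$. Its range on some axis $i$ then contains $a_i$ and $a_i+1$. The $2^q$ nodes obtained after $q$ halvings form a grid, and an axis whose side still exceeds $1$ has been halved at least $\lfloor q/d\rfloor$ times. So at most $d\,2^{q-\lfloor q/d\rfloor}=O(2^{q\gamma})$ of these nodes are cut. Moreover,
$$\sum_{u\le v,\ |u|\ge T}2^{(|u|-T)\gamma}\le\sum_{s\ge0}(s+1)^{d-1}(m2^{-s})^\gamma=O(m^\gamma).$$
Hence $S$ meets $O(m^\gamma)$ boxes of level at least $T$ and cuts $O(m^\gamma)$ nodes of size at least $B$.

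At most $m$ lines are filled by cells of $S$. Consider a line that meets $S$, is not filled by it, and is not counted in $\sigma(S)$. We may ignore the last line of the layout.

*Case 1: The line contains a core cell of $S$.* By (P1), the line was assigned to a node of size $B$, and this node is cut.

*Case 2: The line contains no core cell.* If it contains cells of two boxes, it contains the first or last cell of a non-core box meeting $S$. There are $O(m^\gamma)$ such lines. Otherwise it contains two consecutive cells of one box, exactly one of which is in $S$. Their lowest common ancestor is cut. If that node has size at least $B$, charge the line to it; the node determines the two cells. If not, charge the line to the ancestor of size $B$, which is also cut. The cells of this ancestor are consecutive in the list, so they meet at most two lines without core cells. This case contributes $O(m^\gamma)$ lines.

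*Case 3: The line contains a core cell and a non-core cell of $S$.* By (P2), the line lies below address $N/2^d$, so the latter cell is among the first $\lceil N/2^d\rceil$ of the list. At least that many cells $c$ satisfy $c_i>n_i/2$ for all $i$. Their boxes have more than $N/4^d$ points and, for large $N$, are not in the core. Since the list is sorted by decreasing level, $|S|>N/4^d$. Thus $B\le N/B=O(m)$.

The line either contains a small box, or was assigned to a node of size $B$ with points both inside and outside the tensor. There are at most $T^d=O(B^\gamma)$ lines of the first kind. The whole tensor is a slice, so there are $O((N/B)^\gamma)$ of the second kind. Both numbers are $O(m^\gamma)$. ∎

**Tools for the lower bounds.** Fix any layout of a tensor whose sides are all at least $2^{L+d}$. In the lower bounds, all indices have level at most $L$, so their boxes lie in the tensor. The slice $S_v=\bigcup_{u\le v}Q_u$ has fewer than $2^{|v|+d}$ cells. A *window* is a set
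$$W(c,R)=\{v\in\mathbb Z^d:\|v-c\|_\infty\le R\},$$
taken in the original index coordinates.

**Lemma 2.** *One can choose for each index $v$ the address of a cell of $Q_v$, called the mark of $v$, so that for $j\ge0$ every line of size $2^{\ell+j}$ contains at most $2^j$ marks of level $\ell$.*

*Proof.* Any $k$ boxes of level $\ell$ have $k2^\ell$ cells, so they meet at least $k$ lines of size $2^\ell$. By Hall's theorem, the marks of level $\ell$ can be chosen in distinct lines of size $2^\ell$. ∎

We use the standard triangulation of $\mathbb R^k$ that splits each unit cube into $k!$ simplices around its main diagonal. It induces the standard triangulation on each hyperplane where one coordinate is a fixed integer. The next lemma is a parity form of Lebesgue's covering theorem.

**Lemma 3.** *Colour the integer points of $[-R,R]^k$ so that each colour class has maximum-norm diameter at most $\delta$, where $R\ge\delta+3$ is an integer. Then some set of $k+1$ colours is the set of vertex colours of an odd number of $k$-simplices. All these simplices lie within distance $\delta+2$ of the origin.*

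*Proof.* Map each vertex to a fixed member of its colour class, and extend affinely on simplices. The resulting map $f$ moves every point by at most $\delta$. Choose $z$ with $\|z\|_\infty<1$ outside the images of all simplices whose image has dimension less than $k$. On the boundary of the cube, the straight homotopy from $f$ to the identity avoids $z$. By invariance of the degree modulo $2$, an odd number of $k$-simplices have $z$ in their image. The image depends only on the set of vertex colours, so one such set occurs an odd number of times. It has $k+1$ colours by the choice of $z$. Every simplex carrying it has a point within $\delta$ of $z$. ∎

We triangulate the index space in level coordinates. Let $\mathbf 1=(1,\dots,1)$ in the original coordinates. Suppose $u$ is the *lowest corner* of a unit cube, meaning that all its level coordinates are smallest. Then
$$\text{every vertex of the cube is at most }u+\mathbf 1,\qquad |u+\mathbf 1|=|u|+d.\tag{5}$$

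Finally, a sequence that obeys $R_{j+1}\ge\kappa\log R_j$, with a constant $0<\kappa\le1$, needs $\log^*R_0-O(1)$ steps to fall below a given constant. Indeed, $y_j=2R_j/\kappa$ satisfies $y_{j+1}\ge\log y_j$ whenever $y_j\ge4/\kappa^2$.

**Known line size.**

**Theorem 1.** *For every tensor and every power of two $B\le\sqrt N$, there is a compact layout in which every slice $S$, with $m=|S|/B$, satisfies*
$$\operatorname{cost}_B(S)\le m+d\log^*B+O(1+m^\gamma).$$
*The coefficient $d$ is optimal: if all sides are at least $B$, every layout has a slice with at most $B$ cells and cost at least $d\log^*B-O(1)$.*

*Proof.* Complete the placement of Sec. 3.4. Let $1\le t\le t^*$ and $r_t\ge g$. By (4), the $x$-coordinates of the indices $u\le v$ with depth in $(r_{t-1},r_t]$ lie in a cube of diameter $2r_t$. By (B), their boxes belong to at most $d$ groups. All other small boxes meeting $S$ have depth at most $\max(g,r_0)$, and by (4) there are $O((g+1)^d)$ of them. Thus $\sigma(S)\le dt^*+O((g+1)^d)$, and Lemma 1 gives the upper bound.

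For the lower bound, we may assume that $B$ is large. Put $L=\log B-d$. We construct indices $0=w_0\le w_1\le\cdots$. Round $j\ge1$ selects $d$ new lines of size $B$, each containing the mark of an index $u\le w_j$. We maintain that the lines selected before round $j$ contain no mark of an index $u\ge w_j$.

Suppose that $D_j=L-|w_j|$ exceeds a large constant. Put
$$s=\lfloor\tfrac14\log D_j\rfloor-d-1,\qquad M=2^{s+d+1},$$
so that $M^4\le D_j$. By Lemma 2, a line contains fewer than $M$ marks with levels in $[L-s,L]$.

There are $dM+1$ disjoint windows of radius $M^2$ that are centred on level $L-s$ and whose points are all at least $w_j$. To obtain them, space the centres by $3M^2(\mathbf e_1-\mathbf e_2)$; there is room because $3dM^3+dM^2+s\le D_j$. In one of these windows, the marks with levels in $[L-s,L]$ avoid the lines of round $j$. By the invariant, they avoid all lines selected so far.

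Consider the indices of level $L-s$ whose $x$-coordinate is within $M+3$ of that of this window's centre. They lie in the window. Link two of them if their $x$-distance is $1$ and their marks share a line, and use the connected components as colours. Each has diameter less than $M$. Lemma 3 with $k=d-1$ gives a simplex with $d$ colours. The marks of its vertices lie in $d$ distinct new lines, which we select in round $j+1$.

The simplex lies in a unit cube with lowest corner $u$ on level $L-s$. Put $w_{j+1}=u+\mathbf 1$. By (5), it dominates the vertices of the simplex. All indices that are at least $w_{j+1}$ lie in the chosen window and have levels in $[L-s,L]$, so the invariant is preserved.

Since $D_{j+1}=s-d=\Omega(\log D_j)$, we can perform $J\ge\log^*B-O(1)$ rounds. The slice $S_{w_J}$ has fewer than $B$ cells and meets all $dJ$ selected lines. ∎

**Unknown line size.** Here each round must gain one more line. The idea is that a meeting of $d$ lines on one level can be followed down through the lower levels. If no $(d+1)$-st line ever appears, each such meeting is paired with a nearby one, and this contradicts Lemma 3.

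Given a set $U$ of addresses, call a line *fresh* if it contains no address of $U$. Call an index $v$ *$M$-clean* if the line of size $2^{|v|}M$ containing its mark is fresh.

**Lemma 4.** *Let $E$ be an integer exceeding a constant depending on $d$, and let $M=2^{E+d}$. Suppose that $W(c,M^3)$ consists of $M$-clean indices. Then for some $w\in W(c,M^3/2)$, the marks of the indices $u\le w$ meet at least $d+1$ fresh lines of size $2^{|w|+E}$.*

*Proof.* Suppose not. All indices that we apply this supposition or cleanness to will be within $O(M^2)$ of $c$. They therefore lie in $W(c,M^3/2)$ when $E$ is large.

Let $\tau=|c|$. The *label* of an index is the line of size $2^\tau M$ containing its mark. On level $\tau$, every label occurs at most $M$ times, and the labels in the window are fresh. A fresh line splits into fresh smaller lines, so our supposition gives:

$(*)$ If $w\in W(c,M^3/2)$ and $|w|\le\tau+d$, the indices $u\le w$ carry at most $d$ fresh labels.

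*Step 1: No $d$-simplex near $c$ in the half-space $\ell\le\tau$ has $d+1$ distinct labels.* Let $u$ be the lowest corner of its cube, and put $w=u+\mathbf 1$. The vertices are at most $w$, are $M$-clean, and have level at least $|u|$. So their marks lie in fresh lines of size $2^{|u|}M=2^{|w|+E}$. By our supposition, two of these lines coincide. Since $|u|\le\tau$, the two vertices have the same label.

*Step 2: An odd family of simplices.* Consider the indices of level $\tau$ within $x$-distance $3dM^2$ of $c$. Link two of them if they have the same label and $x$-distance at most $dM$. Use the connected components as colours. Each has at most $M$ members, hence diameter at most $dM^2$.

By Lemma 3, some set $\Gamma$ of $d$ colours is carried by an odd number of $(d-1)$-simplices, all within $x$-distance $dM^2+2$ of $c$. Call them *$\Gamma$-simplices*. Vertices of one simplex with equal labels are linked. So all $\Gamma$-simplices carry the same set $A$ of $d$ distinct fresh labels.

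*Step 3: A walk below level $\tau$.* We follow doors, as in the usual proof of Sperner's lemma. A *door* is a $(d-1)$-simplex in the half-space $\ell\le\tau$ with label set $A$. A door contained in level $\tau$ belongs to one $d$-simplex of the half-space, and any other door belongs to two. By Step 1, a $d$-simplex of the half-space near $c$ that has a door has exactly two. Enter the half-space through a $\Gamma$-simplex, and always leave the current $d$-simplex through its other door.

We show that the walk stays close to its start. Let $Y$ be the set of $x$-coordinates of the indices of level $\tau$ with a label in $A$. Then $|Y|\le dM$. Let $u$, with level coordinates $(x,\ell)$, be the lowest corner of the current cube, and let $x_0$ be the first value of $x$. We prove by induction that
$$\|x-x_0\|_\infty\le dM,\qquad \tau-\ell\le dM.\tag{6}$$
This holds at the start, where $\tau-\ell=1$.

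Assume it has held so far. For $0\le i\le\tau-\ell$, the index $y$ with level coordinates $(x+i\mathbf e_1,\tau)$ satisfies $y\ge u$. By (5), the index $y+\mathbf 1$ dominates both $y$ and the door just passed, and it has level $\tau+d$. The label of $y$ is fresh, so $(*)$ forces it to lie in $A$. Hence $x\in Y$ and $\tau-\ell+1\le dM$.

Successive lowest corners differ by at most $1$ in each level coordinate. All values of $x$ so far lie in $Y$, so $\|x-x_0\|_\infty\le dM-1$. Both inequalities in (6) thus hold with a margin of $1$, and (6) follows for the next simplex.

*Step 4: Pairing.* The walk stays in a finite region. It cannot repeat a simplex, since it starts at a boundary door and every simplex on it has exactly two doors. So it ends at a different door in level $\tau$.

By Step 3, each vertex of the last door is within $x$-distance $dM$ of each vertex of the first. The last door therefore lies in the coloured region, and its vertices are linked to the equally labelled vertices of the first. So it is a $\Gamma$-simplex. Walks are reversible, and hence they partition the $\Gamma$-simplices into pairs. This contradicts Step 2. ∎

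**Theorem 2.** *Every tensor has one compact layout in which, for every power of two $B\le\sqrt N$, every slice $S$, with $m=|S|/B$, satisfies*
$$\operatorname{cost}_B(S)\le m+(d+1)\log^*B+O(1+m^\gamma).$$
*The coefficient $d+1$ is optimal: if all sides are at least $n$, then for every layout there are a power of two $B\le n$ and a slice $S$ with $|S|\le B$ and $\operatorname{cost}_B(S)\ge(d+1)\log^*n-O(1)$.*

*Proof.* Complete the placement of Sec. 3.5. Call a tile of scale $t$ *recent* if its top exceeds $T-r_t$. We have $t^*\le h$, and every tile of scale $t^*$ is recent. Charge each small box $Q_u$ with $u\le v$ to the recent tile of smallest scale that contains $u$.

The boxes charged to one tile lie in one line of size $B$. At scale $0$ this is (P1). At scale $t\ge1$, they lie in children with top at most $T-r_{t-1}$. By (3) and (1), they lie in the first $F_t2^{T-r_{t-1}}\le B$ addresses of the tile's line. Because that line is aligned, these addresses lie in one line of size $B$.

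We now count the charged tiles. There is at most one of scale $h$. Suppose $Q_u$ is charged to a tile of scale $t<h$. The levels in this tile differ by less than $(3d+2)r_t$, by (2) if $t\ge1$ and trivially if $t=0$. Hence
$$|u|>T-(3d+3)r_t.$$
By (4), the scales $t<h$ with $t=0$ or $r_t<g$ together receive only $O((g+1)^d)$ boxes.

Now let $1\le t<h$ and $r_t\ge g$. The tile contains an index of level below $T$ and an index of level above $T-r_t$. By (2), the $\ell$-run of its brick meets $[T-2r_t,T+r_t]$. By (4) and (2), its run on the $i$-th $x$-axis meets
$$[\,v_i-(3d+5)r_t,\ v_i+r_t\,].$$
These intervals do not depend on the tile, and their diameters are at most the units $3r_t$ and $r_t^2$. By (B), at most $d+1$ tiles of scale $t$ are charged. Thus $\sigma(S)\le(d+1)t^*+O((g+1)^d)$, and Lemma 1 gives the upper bound.

For the lower bound, we may assume that $n$ is large. Put $L=\lfloor\log n\rfloor-d$ and $R_0=\lfloor L/(2d)\rfloor$. Start with $W_0=W(R_0\mathbf 1,R_0)$ and $U=\emptyset$. While the radius of $W_j=W(c_j,R_j)$ exceeds a large constant, perform the following round.

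Put $E_j=\lfloor\frac19\log R_j\rfloor-d$ and $M=2^{E_j+d}$, so that $M^9\le R_j$. We first find a subwindow of $W_j$ with radius $M^3$ that consists of $M$-clean indices. For $j=0$ this is immediate. For $j\ge1$, the window $W_j$ lies in the clean subwindow of the previous round, and $M$ has not increased. So only the $d+1$ addresses added to $U$ in that round can make an index of $W_j$ unclean. By Lemma 2, each does so for at most $M$ indices per level. The $M^5$ windows
$$W\big(c_j+3iM^3(\mathbf e_1-\mathbf e_2),\,M^3\big),\qquad0\le i<M^5,$$
are disjoint, lie in $W_j$, and use the same $2dM^3+1$ levels. Since $(d+1)M(2dM^3+1)<M^5$, one of them is clean.

Apply Lemma 4 to it. We obtain an index $w_j$ and $d+1$ marks of indices $u\le w_j$ that lie in distinct fresh lines of size $2^{|w_j|+E_j}$. Add these marks to $U$, and set
$$R_{j+1}=\Big\lfloor\frac{E_j-d}{2d}\Big\rfloor,\qquad W_{j+1}=W(w_j+R_{j+1}\mathbf 1,\,R_{j+1}).$$
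This window lies in the clean subwindow, and every $v\in W_{j+1}$ satisfies
$$v\ge w_j,\qquad |v|+d\le|w_j|+E_j.\tag{7}$$

Since $R_{j+1}=\Omega(\log R_j)$, there are at least $\log^*n-O(1)$ rounds. Take $v$ in the last window and put $B=2^{|v|+d}\le n$. The windows are nested, so (7) holds for every round. The slice $S_v$ has fewer than $B$ cells and contains the cells at all addresses in $U$.

Each mark of round $j$ lies in a line of size $2^{|w_j|+E_j}\ge B$ that contains no other mark added in that round or earlier. So the addresses in $U$ lie in distinct lines of size $B$, and
$$\operatorname{cost}_B(S_v)\ge|U|\ge(d+1)\log^*n-O(1).\qquad∎$$

**Large slices.**

**Theorem 3.** *Let $B\ge2$ and $m\ge1$, and let all sides be at least $(mB)^{1/d}$. Every layout has a slice $S$ with $|S|\le mB$ and $\operatorname{cost}_B(S)-|S|/B=\Omega(m^\gamma)$.*

*Proof.* The *excess* $\operatorname{cost}_B(S)-|S|/B$ is the sum, over the lines meeting $S$, of the fraction of the line not occupied by $S$. Let $s=\lfloor(mB)^{1/d}\rfloor$. The slice $C=[1,s]^d$ meets at least $s^d/B=\Omega(m)$ lines.

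*Case 1: At least half of these lines contain at most $B/2$ cells of $C$.* Then $C$ has excess $\Omega(m)$.

*Case 2: At least half contain more than $B/2$ cells of $C$.* Consider such a line, with $k\ge2$ cells of $C$. Let $\alpha_i$ be their least $i$-th coordinate. Let $\beta_i$ be the least integer such that fewer than $k/(2d)$ of them have $i$-th coordinate greater than $\beta_i$. More than $k/2\ge\max(1,B/4)$ of the cells lie in $\prod_i[\alpha_i,\beta_i]$. Hence $\beta_i-\alpha_i=\Omega(B^{1/d})$ for some $i$.

For $\alpha_i\le j<\beta_i$, the line contributes at least $1/(4d)$ to the excess of the slice $\{c\in C:c_i\le j\}$. The total excess of the $ds$ slices of this form is therefore $\Omega(mB^{1/d})$. One of them has excess $\Omega(mB^{1/d}/s)=\Omega(m^\gamma)$. ∎

**Offsets and lengths.**

**Corollary 4.** *Every tensor has a compact layout in which each slice $S$ is covered by $(d+1)\log^*|S|+O(1)$ address intervals of total length $O(|S|)$. Conversely, suppose all sides are at least $n$, and in some layout each slice $S$ is covered by $k$ intervals of total length at most $\lambda|S|$. Then $2k+\lambda\ge(d+1)\log^*n-O(1)$.*

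*Proof.* Build the tiles of Sec. 3.5 with $\Lambda$ so large that it exceeds $r_0$ and the levels of all boxes meeting the tensor. Store the children of each tile consecutively, by nondecreasing top and without gaps.

Apply the charging argument of Theorem 2 with $T=|v|+1$. Then $g=0$, every box meeting $S$ is small, and $2^T\le2|S|$. At scale $0$, there are $O(1)$ charged boxes, each with at most $2^T$ cells. At each scale $1\le t\le t^*$, at most $d+1$ tiles are charged. The boxes charged to one of them lie in an initial interval of that tile of length at most
$$r_t^{3d}\,2^{T-r_{t-1}}\le 2^T r_t^{-3d}.$$
These lengths sum to $O(|S|)$.

For the converse, an interval of length $z$ meets at most $z/B+2$ lines of size $B$. Every slice with at most $B$ cells thus has cost at most $\lambda+2k$, for every $B$. The lower bound of Theorem 2 applies. ∎
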